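# Admissibility of Conditionally Valid Confidence Bands for Impulse Responses in the Normal Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** I study which pointwise confidence bands for a normal mean vector, with arbitrary known nonsingular covariance matrix, cannot be shortened. The bands have level at least 50% at each horizon, conditional on the usual nuisance statistic, and are ranked by expected average length. This class contains every band with exact coverage. Each generalized Bayes estimator generates such a band. If the estimator is nonexpansive up to an additive constant, the Bayes regret of the band is at most a constant times that of the estimator. Hence every admissible estimator with bounded mean squared error generates an admissible band. Conversely, every admissible band with finite risk is generalized Bayes. With at least two horizons, a band that exceeds the Wald band by at most $O(1/\|y\|)$ is admissible if and only if an admissible estimator generates it. With at least three horizons, I construct admissible bands with smaller average length than the Wald band in every sample.

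**Keywords:** admissibility, complete class, confidence band, impulse response function, recurrence, shrinkage, test inversion.

## 1 Introduction

An estimated impulse response function (IRF) is usually reported with a pointwise confidence band. Smoothing can lower the mean squared error (MSE) of the estimate, and one would like the band to benefit without losing coverage at any horizon. Plagborg-Møller (2016) obtains exact coverage by inverting conditional tests based on a shrinkage estimator. His bands are often short in simulations. He leaves open whether they have a Bayes interpretation, and he gives no analytic comparison of their length with that of other bands.

For point estimation, the corresponding questions have a classical answer. Brown (1971) showed that admissible estimators of a normal mean are generalized Bayes, and that among those with bounded risk, admissibility is equivalent to recurrence of a diffusion. In this paper I develop a counterpart for pointwise bands in the normal model with known covariance matrix. Admissibility is always relative to the class of conditionally valid bands, which includes all bands with exact coverage.

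The main result is an inequality between the two problems. A posterior mean generates a band by a simple rule: a hypothesized value is accepted on the window of data over which the estimator averages to that value. Suppose the estimator is nonexpansive up to an additive constant, as it is when its MSE is bounded or the prior is log-concave. Then, under any proper prior, the excess length of the band is bounded by a constant times the excess MSE of the estimator. The constant depends only on the confidence level and the additive constant. Admissibility therefore passes from the estimator to the band, at all levels of at least 50%.

I also prove converses. Every admissible band with finite risk is generated by a posterior mean. With at least two horizons, and among bands that approach the Wald band at the James–Stein rate, the admissible bands are exactly those generated by admissible estimators. An integral test identifies them.

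Finally, I give an analogue of Stein's (1981) superharmonicity condition, in which a random walk replaces the Laplacian. With three or more horizons, it yields explicit admissible bands whose average length is below that of the Wald band for every realization of the data.

**Literature.** Minimizing prior expected length subject to frequentist coverage is due to Pratt (1961, 1963); see also Brown, Casella & Hwang (1995). Yu & Hoff (2018) and Hoff & Yu (2019) use this idea to share information across parameters while keeping exact coverage. Farchione & Kabaila (2008) use an improper prior. Cortinovis & Caron (2024) show in the scalar case that Pratt's set contains the posterior mean and has bounded length under heavy-tailed priors. The band used here is Pratt's construction applied conditionally, and I claim no novelty for it. Its optimality under a proper prior is a Neyman–Pearson argument. That argument does not decide admissibility under improper priors, which include the usual smoothness priors.

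Joshi (1969) proves admissibility of the usual confidence set in one and two dimensions. Kabaila, Giri & Leeb (2010) treat a single regression interval within a restricted class. Improvements of *joint* confidence sets, such as those of Tseng & Brown (1997), are surveyed by Casella & Hwang (2012). Armstrong, Kolesár & Plagborg-Møller (2022) obtain larger length reductions by requiring coverage only on average across parameters.

My admissibility arguments follow Blyth (1951), Stein (1955), Sacks (1963) and Brown (1971). Eaton (1992) bounds the regret in many decision problems by a single quadratic form. That is also the strategy here, but the coverage constraint links decisions at different data points, so posterior loss cannot be minimized point by point. To my knowledge, the regret inequality and the characterization below are new.

**Outline.** Section 2 defines the bands and gives examples. Section 3 bounds length in terms of MSE. Section 4 contains the admissibility results. Section 5 lists open questions. Appendix A collects notation and preliminary results, and Appendix B contains the proofs.

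## 2 Overview and examples

This section sets up the decision problem and explains how an estimator generates a band.

### 2.1 Confidence bands

We observe an initial IRF estimate $Y\sim N(\theta,\Sigma)$, where $\theta\in\mathbb R^n$ is unknown and $\Sigma$ is known and positive definite. Throughout, $0<\alpha\le 1/2$. Define

$$z=\Phi^{-1}(1-\alpha/2),\qquad z_0=\Phi^{-1}(1-\alpha),\qquad \sigma_i^2=\Sigma_{ii},\qquad u_i=\Sigma e_i/\sigma_i,$$

where $e_i$ is the $i$-th unit vector. The statistic $\nu_i=Y-u_iY_i/\sigma_i$ is independent of $Y_i$.

A *band* $C=(C_1,\dots,C_n)$ consists of measurable, possibly randomized, sets $C_i(Y)\subset\mathbb R$. Call it *valid* if

$$\operatorname{Prob}_\theta(\theta_i\in C_i\mid \nu_i)\ge 1-\alpha\quad\text{a.s., for all }\theta\text{ and }i. \tag{1}$$

This is the conditioning advocated by Plagborg-Møller (2016, Sec. 4.1). For fixed $\theta_i$, the statistic $\nu_i$ is complete and sufficient. Hence every band with unconditional coverage exactly $1-\alpha$ at all $\theta$ and $i$ is valid.

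Fix weights $\omega_i>0$ that sum to one. The loss and risk of a band are

$$L(y,C)=\sum_{i=1}^n\omega_i\frac{|C_i(y)|}{\sigma_i},\qquad R(\theta,C)=E_\theta L(Y,C),$$

where $|\cdot|$ is Lebesgue measure. If $\omega_i\propto\sigma_i$, the loss is proportional to the area of the plotted band. The Wald band $Y_i\pm z\sigma_i$ has loss $2z$.

A valid band is *admissible* if no valid band has risk at most as large everywhere and smaller somewhere. Two bands are identified if their inclusion probabilities agree for almost every pair of data and hypothesized value. For estimators, admissibility refers to total MSE.

### 2.2 The band generated by an estimator

**Windows.** For $w\in\mathbb R$, let $c=c(w)$ solve $\Phi(w+c)-\Phi(w-c)=1-\alpha$. The *window*

$$[a,b]=[t+w-c,\ t+w+c]$$

has probability $1-\alpha$ under $N(t,1)$. For $w=\infty$ and $w=-\infty$, the windows are $[t-z_0,\infty)$ and $(-\infty,t+z_0]$.

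A *window band* includes $\sigma_it$ in $C_i$ when $Y_i/\sigma_i$ lies in the window with shift $w_i(t,\nu_i)$. For any measurable shifts, it satisfies (1) with equality.

**Choice of shift.** A *prior* is a nonzero measure $\pi$, possibly infinite, whose marginal density $m(y)=\int\phi_\Sigma(y-\theta)\,\pi(d\theta)$ is everywhere finite. Here $\phi_\Sigma$ is the $N(0,\Sigma)$ density. The posterior mean is $\delta^\pi(y)=y+\Sigma\nabla\log m(y)$.

Fix $i$ and a value $\nu$ of $\nu_i$. Along the line $y=\nu+su_i$, on which $s=y_i/\sigma_i$, put

$$d(s)=\frac{\delta_i^\pi(\nu+su_i)}{\sigma_i},\qquad \Gamma(t,w)=\frac1{b-a}\int_a^b d(s)\,ds-t. \tag{2}$$

The function $\Gamma(t,\cdot)$ is nondecreasing. The band $C^\pi$ *generated by* $\delta^\pi$ is the window band with shift

$$w^\pi=\sup\{w:\Gamma(t,w)<0\},\qquad \sup\emptyset=-\infty .$$

Each test thus requires one monotone root search.

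### 2.3 Examples

The flat prior has $d(s)=s$ and generates the Wald band.

Next, let $M$ be a penalty matrix and fix $\lambda\ge0$. The prior with density $\exp(-\lambda\|M\theta\|^2/2)$ has posterior mean

$$\delta^\pi(y)=(I_n+\lambda\Sigma M'M)^{-1}y. \tag{3}$$

This is Plagborg-Møller's general shrinkage estimator with weight matrix $\Sigma^{-1}$. When $M$ takes second differences, the prior is Shiller's (1973) smoothness prior. If also $\Sigma=I_n$, then (3) is Plagborg-Møller's smooth IRF (SmIRF) estimator.

Here $d$ is affine with slope in $(0,1]$. By (2), the window is centered at the point where $d(s)=t$, so it has the form $\{s:|d(s)-t|\le q\}$. Thus $C^\pi$ is exactly the conditional test inversion band for (3) with $\lambda$ held fixed, which gives that band a Bayes interpretation. Its sets are intervals, because $w^\pi$ is nondecreasing in $t$.

## 3 Length optimality

I now show that a generated band is nearly optimal whenever its estimator is.

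**Assumption 1.** *There is a finite $K\ge0$ such that, for all $i$, $y$ and $s\ge0$,*

$$\delta_i^\pi(y+su_i)-\delta_i^\pi(y)\le\sigma_i(s+K).$$

The assumption holds if $\delta^\pi(y)-y$ is bounded. It holds with $K=0$ if $\pi$ is log-concave, since $m$ is then log-concave. This covers Gaussian and Laplace smoothness priors, as well as flat priors under sign, monotonicity or convexity restrictions.

**Theorem 1.** *Let $\pi$ satisfy Assumption 1. There is a constant $A_{\alpha,K}$, depending only on $\alpha$ and $K$, such that for every finite prior $\tilde\pi$, every valid band $C$ and every $i$,*

$$\int E_\theta\frac{|C_i^\pi|}{\sigma_i}\,d\tilde\pi\ \le\ \int E_\theta\frac{|C_i|}{\sigma_i}\,d\tilde\pi+A_{\alpha,K}\int E_\theta\frac{(\delta_i^\pi-\delta_i^{\tilde\pi})^2}{\sigma_i^2}\,d\tilde\pi .$$

The last integral is the excess Bayes MSE from using $\delta_i^\pi$ when the correct prior is $\tilde\pi$. No regularity is required of $\tilde\pi$. A point mass gives a frequentist statement.

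**Corollary 1.** *Let $L_\alpha=2\{(1-\alpha)z_0+\phi(z_0)\}$, where $\phi=\Phi'$. Every valid band has $E_\theta|C_i|\ge\sigma_iL_\alpha$. Under Assumption 1, for all $\theta$ and $i$,*

$$\frac{E_\theta|C_i^\pi|}{\sigma_i}\le L_\alpha+A_{\alpha,K}\frac{E_\theta(\delta_i^\pi-\theta_i)^2}{\sigma_i^2}.$$

The lower bound is Pratt's (1961). At the 90% level it is 0.808 times the Wald length. A log-concave smoothness prior attains it in the limit whenever smoothing makes the relative MSE vanish, whatever the correlation across horizons.

## 4 Admissibility

I first transfer admissibility from estimators to bands, then prove converses, and finally construct admissible improvements on the Wald band.

### 4.1 From estimators to bands

**Theorem 2.** *If $\pi$ satisfies Assumption 1 and $\delta^\pi$ is admissible, then $C^\pi$ is admissible for every $\alpha\le1/2$ and all positive weights. Moreover, any valid band with risk everywhere at most that of $C^\pi$ equals $C^\pi$.*

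By the results of Brown recalled in Appendix A.3, the theorem applies to every admissible estimator with bounded MSE. It also applies to some linear smoothers, whose MSE is unbounded.

**Corollary 2.** *If the null space of $M$ has dimension at most two, the test inversion band for (3) is admissible for every fixed $\lambda>0$ and every $\Sigma$. This includes the second difference penalty.*

### 4.2 From bands to estimators

**Theorem 3.** *For every valid band $C$ with everywhere finite risk, there is a prior $\pi$ with $R(\cdot,C^\pi)\le R(\cdot,C)$. If $C$ is also admissible, then $C=C^\pi$.*

The theorem can be applied to bands with a data-dependent smoothing parameter. For an orthogonal projection matrix $P$, minimizing the unbiased risk estimate gives the projection shrinkage estimator

$$\hat\theta(y)=y-\min\{\operatorname{tr}(P\Sigma)/\|Py\|^2,\,1\}\,Py .$$

Plagborg-Møller's pointwise band accepts a value $\mu$ of $\theta_i$ when $|\hat\theta_i-\mu|$ is at most its $1-\alpha$ null quantile given $\nu_i$.

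**Corollary 3.** *That band is inadmissible if some horizon $i$ satisfies $0<(P\Sigma)_{ii}<\sigma_i^2$ and $z^2\|Pu_i\|^2<\operatorname{tr}(P\Sigma)$.*

For $\Sigma=I_n$, it suffices that $P$ has rank at least $z^2$ and is not diagonal.

A band does not determine its estimator. For example, every prior that is periodic under all the translations $2zu_i$ generates the Wald band. The converse of Theorem 2 therefore needs a separate argument, which I give under a tail condition on the band.

**Assumption 2.** *There is a finite $D_0$ such that, for all $i$ and $y$, every $\mu\in C_i(y)$ satisfies*

$$|\mu-y_i|/\sigma_i\le z+D_0/(1+\|y\|).$$

This holds for $C^\pi$ whenever $\|\delta^\pi(y)-y\|=O(1/\|y\|)$, the rate of James–Stein shrinkage. Let $\bar m(r)$ be the average of $m$ over the sphere $\|y\|=r$.

**Theorem 4.** *Let $n\ge2$, and let $C$ be a valid band satisfying Assumption 2. Then $C$ is admissible if and only if it is generated by an admissible estimator. For any prior with $C=C^\pi$, the following are equivalent:*

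*(a) $C$ is admissible.*

*(b) $\delta^\pi$ is admissible.*

*(c) $\displaystyle\int_1^\infty\frac{dr}{r^{n-1}\bar m(r)}=\infty$.*

*(d) No valid band has loss at most $L(y,C)$ for almost all $y$ and smaller loss on a set of positive measure.*

Criterion (c) involves neither the confidence level nor the weights. By (d), a generalized Bayes band in this class that can be improved in expectation can also be improved sample by sample.

### 4.3 Admissible improvements on the Wald band

Consider the random walk that selects horizon $i$ with probability $\omega_i$ and moves by $\pm2zu_i$, with a fair sign. Each step changes the selected response by the width of its Wald interval. The transition operator is

$$Qf(y)=\tfrac12\sum_i\omega_i\{f(y+2zu_i)+f(y-2zu_i)\}.$$

**Theorem 5.** *There is a $\kappa>0$ depending only on $\alpha$, which can be taken as $z/2$ when $\alpha\le0.1$, with the following properties.*

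*(a) If $|\delta_i^\pi(y)-y_i|\le\kappa\sigma_i$ for all $i$ and $y$, then*

$$L(y,C^\pi)\le2z+\frac{Qm(y)-m(y)}{z\,m(y)}\quad\text{for all }y.$$

*(b) Let $n\ge3$. Let $\pi_0$ be a probability measure satisfying the hypothesis of (a), with marginal density $m_0$. Let $\pi$ be the expected occupation measure of the walk started from $\pi_0$. Then $C^\pi$ has exact coverage at every horizon, is admissible, and satisfies*

$$L(y,C^\pi)\le2z-\frac{m_0(y)}{z\,m(y)}<2z\quad\text{for all }y.$$

To obtain a suitable $\pi_0$, draw an IRF from any proper smoothness prior and add $\sum_iV_iu_i$, where the $V_i$ are independent Laplace variables with rate $\kappa$. The ratio $m_0/m$ is the posterior probability that the walk has taken no step.

## 5 Topics for future research

The competitors in this paper satisfy (1). I have not shown admissibility against bands that violate (1) and have conservative unconditional coverage.

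I have not determined whether Assumption 1 can be removed from Theorem 2, or Assumption 2 from Theorem 4. Priors with widening gaps in their support, and priors with nearly periodic densities, are natural candidates for counterexamples.

The covariance matrix is treated as known. The inequalities in Theorem 5 are algebraic, so they continue to hold with a plug-in estimate of $\Sigma$. Uniform asymptotic coverage of the plug-in bands requires further work.

## A Technical appendix

### A.1 Notation

I write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if this holds in both directions. On a line $y=\nu+su_i$, write $m(s)$ for $m(\nu+su_i)$ and $\ell=\log m$. Then $d(s)=s+\ell'(s)$, and $d'(s)$ is the posterior variance of $\theta_i/\sigma_i$. Normalize $d\nu$ so that $dy=ds\,d\nu$.

The function $c$ is even and analytic, with

$$c(0)=z,\qquad c'=\tanh(wc),\qquad \max\{z,|w|\}\le c\le z+|w|.$$

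Every window therefore contains $t$, and both endpoints increase with $w$. Define

$$p_+=(1+c')\,m(b),\qquad p_-=(1-c')\,m(a).$$

Direct calculation gives

$$\log(p_+/p_-)=2wc+\ell(b)-\ell(a)=2c\,\Gamma. \tag{4}$$

With $\bar d$ the average of $d$ over $[a,b]$,

$$\partial_w\Gamma=\frac{(1+c')\{d(b)-\bar d\}+(1-c')\{\bar d-d(a)\}}{2c},\qquad \partial_t\Gamma=\frac{d(b)-d(a)}{2c}-1. \tag{5}$$

### A.2 Details for window bands

Represent a band by the probabilities $\psi_i(t,\nu,s)$ that $\sigma_it\in C_i(\nu+su_i)$. Validity means $\int\psi_i\,\phi(s-t)\,ds\ge1-\alpha$. A null set of $(t,\nu)$ on which this fails can be repaired without changing the risk. By Tonelli's theorem, a finite prior $\tilde\pi$ with marginal density $\tilde m$ satisfies

$$\int E_\theta\frac{|C_i|}{\sigma_i}\,d\tilde\pi=\iiint\psi_i(t,\nu,s)\,\tilde m(\nu+su_i)\,ds\,dt\,d\nu. \tag{6}$$

Part (a) of the next lemma is a conditional version of the classical complete class theorem for two-sided tests; compare Yu & Hoff (2018).

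**Lemma 1.** *(a) If a valid band $C$ is not a window band, some window band has expected length at most as large at every horizon and every $\theta$, and strictly smaller risk wherever $R(\theta,C)<\infty$.*

*(b) If $C$ and $C'$ are distinct valid bands, some valid band has risk strictly below $\{R(\theta,C)+R(\theta,C')\}/2$ wherever that average is finite.*

*Proof.* Fix $(i,t,\nu)$ and scale $\psi_i$ down until $\int\psi_i\,\phi(s-t)\,ds=1-\alpha$. The first moment $\int_a^bs\,\phi(s-t)\,ds$ of a window is continuous and strictly increasing in $w$. By the Neyman–Pearson lemma, the two half-lines uniquely attain the extreme first moments among all such $\psi_i$. So a unique, measurably chosen window has the same first moment as $\psi_i$. If this window is a half-line, $\psi_i$ is its indicator.

Otherwise, let $g(s)$ be the likelihood ratio of $N(\theta_i/\sigma_i,1)$ to $N(t,1)$. It is strictly convex for $t\ne\theta_i/\sigma_i$. Let $g_0$ be its secant through $a$ and $b$. The two matching moments give

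$$\int(\psi_i-1_{[a,b]})\,g\,\phi(s-t)\,ds=\int(\psi_i-1_{[a,b]})(g-g_0)\,\phi(s-t)\,ds.$$

The last integrand is nonnegative, and it vanishes almost everywhere only if $\psi_i=1_{[a,b]}$. Integrating over $t$ and the law of $\nu_i$ proves (a).

For (b), apply (a) to the equal mixture of the two bands, which is not a window band. ∎

**Lemma 2.** *Let $\pi$ be a prior.*

*(a) On each line, for all but at most one $t$, $\Gamma(t,w)$ has the sign of $w-w^\pi$. If $\pi$ is finite, $C^\pi$ minimizes the prior expected length at each horizon among valid bands.*

*(b) $|C_i^\pi(y)|\ge|\delta_i^\pi(y)-y_i|$.*

*(c) If $|\delta_i^\pi(y)-y_i|\le k\sigma_i$ for all $y$, then $|w^\pi|\le k$, $\Gamma(t,w^\pi)=0$, and $w^\pi$ is real analytic in $(t,\nu)$.*

*Proof.* (a) The posterior variance $d'$ is either everywhere positive or identically zero. In the first case $\partial_w\Gamma>0$ by (5). In the second case $\Gamma=d-t$. This proves the first claim. Next, $\partial_w\int_a^bm=p_+-p_-$, which has the sign of $\Gamma$ by (4). The second claim follows from (6) and Lemma 1(a).

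(b) Suppose $d(s)<t<s$. The window for $t$ has $a\le t<s$. If it also had $b<s$, some finite $w>w^\pi$ would have $b<s$. Then $\Gamma(t,w)\le d(s)-t<0$, contradicting the definition of $w^\pi$. So $t$ is accepted. The case $s<t<d(s)$ is symmetric.

(c) By (4), $|\Gamma-w|\le k$. The function $d$ is not constant, so $\partial_w\Gamma>0$. Apply the analytic implicit function theorem. ∎

### A.3 Results on point estimation

Admissibility of an estimator is the same under every positive definite quadratic loss (Rao, 1976). Results stated for $\Sigma=I_n$ therefore carry over by a linear change of variables. I use the following.

* **Brown (1971).** An admissible estimator equals $\delta^\pi$ almost everywhere for some prior $\pi$. If its MSE is bounded, so is $\delta^\pi(y)-y$.
* **Brown's recurrence criterion.** Suppose $\delta^\pi(y)-y$ is bounded. Then $\delta^\pi$ is admissible if $\inf\int m\|\nabla h\|^2\,dy=0$, where the infimum is over compactly supported Lipschitz functions $h$ equal to one on a fixed ball.
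* **Cohen (1966).** For $\Sigma=I_n$, the estimator $Gy$ is admissible if and only if $G$ is symmetric, its eigenvalues lie in $[0,1]$, and at most two of them equal one.

I also need Stein's (1955) necessary condition, in the following form.

**Lemma 3.** *Let $\delta$ be an admissible estimator with everywhere finite MSE, and let $\varepsilon>0$. There is a finitely supported $\tilde\pi$ with $\tilde\pi(\{0\})=1$ and $\int E_\theta\|\delta-\delta^{\tilde\pi}\|^2\,d\tilde\pi\le\varepsilon$.*

*Proof.* Let $r$ be the risk function of $\delta$. No estimator has risk at most $r-\varepsilon1_{\{0\}}$ everywhere. Closed balls in $L^2(N(0,\Sigma))$ are weakly compact, and risks are weakly lower semicontinuous. So no estimator meets this bound on some finite set $F\ni0$.

For the same reasons, the vectors in $\mathbb R^F$ lying above some risk vector form a closed convex set $S$. Strict separation gives $\tilde\pi\ge0$ such that $\tilde\pi\cdot x>\tilde\pi\cdot r-\varepsilon\tilde\pi(\{0\})$ for all $x\in S$. Taking $x=r$ shows $\tilde\pi(\{0\})>0$. Normalize, and take $x$ to be the risk vector of the bounded estimator $\delta^{\tilde\pi}$. ∎

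## B Proofs

### B.1 Proof of Theorem 1

Fix $i$ and a line. Implied constants depend only on $\alpha$ and $K$. Put

$$h=(\tilde m/m)^{1/2},\qquad J(t,w)=\int_a^b\tilde m\,ds,$$

so that $\partial_wJ=p_+h(b)^2-p_-h(a)^2$. Let $\rho(t,w)=|\partial_wJ|$ when $\partial_wJ$ and $\Gamma$ have opposite signs, and let $\rho=0$ otherwise. By Lemma 2(a), for almost every $t$ and every $\tilde w\in[-\infty,\infty]$,

$$J(t,w^\pi)-J(t,\tilde w)\le\int\rho(t,w)\,dw.$$

Also $4mh'^2=\tilde m\,(\delta_i^{\tilde\pi}-\delta_i^\pi)^2/\sigma_i^2$. By (6) and Lemma 1(a), it therefore suffices to prove

$$\iint\rho\,dt\,dw\lesssim\int mh'^2\,ds \tag{7}$$

and integrate over $\nu$.

Assumption 1 says that $\ell'(s')\le\ell'(s)+K$ for $s'\ge s$. This is preserved by reflecting the line, so I treat only $w\ge0$. The proof has three steps.

**Step 1: $\Gamma$ is rarely close to zero.** For $\tau=\pm1$,

$$\log E\big[e^{\tau\{\theta_i/\sigma_i-d(s)\}}\mid Y=\nu+su_i\big]=\int_0^\tau\{d(s+x)-d(s)\}\,dx\le\tfrac12+K.$$

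Since $\cosh x\ge x^2/2$, we get $0\le d'\le B_0:=2e^{1/2+K}$. In particular, $\ell''$ is bounded.

Let $V=\{d(b)-d(a)\}/(2c)$. Integrating $d(b)-d(s)\ge\{2cV-B_0(s-a)\}_+$ over the window gives $d(b)-\bar d\ge cV^2/B_0$. The same lower bound holds for $\bar d-d(a)$. By (5),

$$\tfrac12B_0\,\partial_w\Gamma-\partial_t\Gamma\ \ge\ \tfrac12V^2-V+1\ \ge\ \tfrac12 .$$

Thus $\Gamma$ increases at a uniform rate in one fixed direction of the $(t,w)$ plane. For any square $S$ with side $l$ and any $x>0$,

$$\operatorname{area}\{(t,w)\in S:|\Gamma|\le x\}\lesssim lx. \tag{8}$$

**Step 2: variation of $h$ over a window.** Let $j-1\le w\le j$ for an integer $j\ge1$. For $s\in[a,b]$, put $\beta=(b-s)/(2c)$. Comparing the average slopes of $\ell$ on $[a,s]$ and $[s,b]$ gives

$$\beta\ell(a)+(1-\beta)\ell(b)\le\ell(s)+K(b-s).$$

Since $1+c'\le2$ and $1-c'\le2e^{-2wc}$,

$$\min(p_+,p_-)\le p_+^{1-\beta}p_-^{\beta}\le2m(s)e^{(K-w)(b-s)}\lesssim m(s)e^{-j(b-s)/2}.$$

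The last bound is immediate for $j\ge2K+2$. For smaller $j$ it holds because the window has bounded length.

By the Cauchy–Schwarz inequality, $(\int_a^b|h'|)^2\le(4/j)\int_a^bh'^2e^{j(b-s)/4}\,ds$. Hence

$$\min(p_+,p_-)\Big(\int_a^b|h'|\Big)^2\lesssim \mathcal E_j(b):=\frac1j\int_{\mathbb R}mh'^2e^{-j|b-s|/4}\,ds. \tag{9}$$

For fixed $w$, we have $\int\mathcal E_j(b)\,dt=8j^{-2}\int mh'^2$, which is summable in $j$. Tile the strip $j-1\le w\le j$ by squares $S$ of side $1/(2j)$. On each square, $\mathcal E_j(b)$ varies by a bounded factor. To prove (7), it remains to show

$$\iint_S\rho\lesssim\iint_S\mathcal E_j(b). \tag{10}$$

**Step 3: the bound on a square.** First suppose $|2c\Gamma|\ge1$ throughout $S$. At a point with $p_+\ge e\,p_-$,

$$\rho\le p_-\{h(a)^2-e\,h(b)^2\}_+\le2p_-\{h(a)-h(b)\}^2.$$

The case $p_-\ge e\,p_+$ is symmetric, so (10) follows from (9).

Now suppose $|2c\Gamma|<1$ at some point of $S$. By (4), the average of $\ell'$ over that point's window is $O(j)$. Since $\ell''$ is bounded, $\ell'=O(j)$ on the union $U$ of the windows of $S$. The derivatives of $\log(1\pm c')$ are also $O(j)$. Therefore $\min(p_+,p_-)\asymp p$ on $S$, for some number $p$.

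Any two windows of $S$ overlap, because their centers differ by at most $1<2z$. Let $\varepsilon$ be the oscillation of $h$ on $U$, and let $H=\sup_Uh$. By (9), $p\varepsilon^2\lesssim\mathcal E_j(b)$ on $S$. Wherever $\rho>0$, its definition and (4) give

$$\rho\le\min(p_+,p_-)\,|h(b)^2-h(a)^2|\lesssim pH\varepsilon,\qquad c|\Gamma|\le|\log\{h(b)/h(a)\}|.$$

If $H\le2\varepsilon$, then $\rho\lesssim p\varepsilon^2$, and (10) follows.

If $H>2\varepsilon$, then $h\ge H/2$ on $U$. Since $c\asymp j$, a positive $\rho$ requires $|\Gamma|\lesssim\varepsilon/(jH)$. By (8), this occurs on a fraction $O(\varepsilon/H)$ of $S$. The average of $\rho$ over $S$ is again $O(p\varepsilon^2)$, which proves (10). ∎

### B.2 Proof of Corollary 1

Let $\tilde\pi$ be the point mass at $\theta$. Its band uses half-lines, and accepts $\sigma_it$ with probability $\Phi(z_0-|t-\theta_i/\sigma_i|)$ under $\theta$. The integral over $t$ is $L_\alpha$. Apply Lemma 2(a) for the lower bound, and Theorem 1 with $C=C^{\tilde\pi}$ for the upper bound. ∎

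### B.3 Proof of Theorem 2 and Corollary 2

By Step 1 of B.1, the posterior covariance matrix is bounded. So $\delta^\pi$ is Lipschitz and has finite MSE. By Corollary 1, $C^\pi$ has finite risk.

Suppose a valid band $C\ne C^\pi$ has $R(\cdot,C)\le R(\cdot,C^\pi)$. Lemma 1(b) supplies a valid $C'$ whose risk is strictly below that of $C^\pi$ everywhere. Take $\tilde\pi$ from Lemma 3, applied to $\delta^\pi$. Theorem 1 gives

$$0<R(0,C^\pi)-R(0,C')\le\int\{R(\theta,C^\pi)-R(\theta,C')\}\,d\tilde\pi\le A_{\alpha,K}\,\varepsilon\,\max_i\frac{\omega_i}{\sigma_i^2}.$$

Letting $\varepsilon\to0$ gives a contradiction, which proves the theorem.

For the corollary, Assumption 1 holds with $K=0$. In the coordinates $\Sigma^{-1/2}y$, the estimator (3) has matrix $(I_n+\lambda\Sigma^{1/2}M'M\Sigma^{1/2})^{-1}$, which meets Cohen's conditions. ∎

### B.4 Proof of Theorem 3

The valid bands form a convex, weak-star compact set of functions $(\psi_i)$. Each risk $R(\theta,\cdot)$ is linear and lower semicontinuous on this set. For finite $F\subset\mathbb R^n$, the vectors in $\mathbb R^F$ lying above some risk vector therefore form a closed convex set.

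Subtract from $R(\cdot,C)|_F$ the largest constant that keeps it in this set. A supporting hyperplane at the resulting point defines a prior $\pi_F$ on $F$. Some valid band has risk at most that point on $F$, and it is Bayes for $\pi_F$ among bands with finite risk on $F$.

The estimator $\delta^{\pi_F}$ is bounded, so $C^{\pi_F}$ has finite risk by Corollary 1. By Lemmas 2(a) and 1(b), it is the unique Bayes band. Hence $R(\cdot,C^{\pi_F})\le R(\cdot,C)$ on $F$.

Choose increasing finite sets $F_k\ni0$ with dense union, and write $\pi_k=\pi_{F_k}$. Scale $\pi_k$ so that the convex function

$$G_k(y)=\log\int\exp(\theta'\Sigma^{-1}y-\theta'\Sigma^{-1}\theta/2)\,\pi_k(d\theta)$$

vanishes at zero. Its gradient is $\Sigma^{-1}\delta^{\pi_k}$. Lemma 2(b) and the risk bound at zero give $\sup_kE_0\|\delta^{\pi_k}(Y)-Y\|<\infty$. The gradients are thus bounded in $L^1$ on every ball. By convexity, the $G_k$ are locally uniformly Lipschitz, and hence locally uniformly bounded.

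The probability measures $e^{-\theta'\Sigma^{-1}\theta/2}\pi_k(d\theta)$ consequently converge along a subsequence, together with their moment generating functions. The limit defines a prior $\pi$, and the marginal densities converge pointwise to its marginal density.

By (4) and Lemma 2(a), $w^{\pi_k}\to w^\pi$ almost everywhere. Fatou's lemma gives $R(\cdot,C^\pi)\le R(\cdot,C)$ on $\bigcup_kF_k$. The left side is lower semicontinuous in $\theta$. The right side is continuous, being an everywhere finite Gaussian convolution. So the inequality holds everywhere.

If $C\ne C^\pi$, Lemma 1(b) shows that $C$ is inadmissible. ∎

### B.5 Proof of Corollary 3

Since $\|\hat\theta(y)-y\|\le\sqrt{\operatorname{tr}(P\Sigma)}$, the band has bounded length. Suppose it is admissible. By Theorem 3 and Lemma 2(b)–(c), it is a window band whose shifts are bounded and analytic.

Put $\gamma=(P\Sigma)_{ii}/\sigma_i^2\in(0,1)$ and $s_0=\sqrt{\operatorname{tr}(P\Sigma)}/\|Pu_i\|>z$. On the line $\nu=0$,

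$$\hat\theta_i/\sigma_i=s-\gamma s\min\{s_0^2/s^2,1\}.$$

This function is odd and strictly increasing, and it equals $(1-\gamma)s$ for $|s|\le s_0$.

Fix $s_1\in(z,s_0)$. For $\nu$ near zero, $\hat\theta_i/\sigma_i$ is uniformly close to this function, and it is affine with slope $1-\gamma$ on $[-s_1,s_1]$. For $(t,\nu)$ near zero, the acceptance region is therefore the window centered where $\hat\theta_i/\sigma_i=t$. Its shift is $\gamma t/(1-\gamma)$ plus a linear function of $\nu$. By analyticity this formula holds everywhere, contradicting boundedness. ∎

### B.6 Proof of Theorem 4

Assumption 2 implies bounded risk. By Theorem 3, it suffices to prove the equivalences when $C=C^\pi$.

Write $y=\sum_ix_iu_i$ and $r=(\sum_ix_i^2)^{1/2}$. For quantities attached to a window, $r$ is evaluated at its center. All estimates are for large $r$. The proof has four steps.

**Step 1: tail estimates.** By Lemma 2(b), $\nabla\log m$ is bounded. So Assumption 1 and Lemma 2(c) apply, and $\ell''$ is bounded. Write $w=w^\pi(t)$. Assumption 2 gives $c+|w|\le z+O(1/r)$, so

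$$w=O(r^{-1}),\qquad c'(w)=O(r^{-1}),\qquad c-z=O(r^{-2}).$$

Every point of a line is the center of some window, because $t+w$ is continuous and onto. Setting $\Gamma=0$ in (4) therefore yields

$$\ell(s+z)-\ell(s-z)=O(1/r). \tag{11}$$

The left side has a bounded second derivative. Taylor's theorem with increment $r^{-1/2}$ then shows that its first derivative is $O(r^{-1/2})$. Thus $\ell'(b)-\ell'(a)=O(r^{-1/2})$.

At $w=w^\pi$, the function $2wc+\ell(b)-\ell(a)$ consequently has $t$-derivative $O(r^{-1/2})$, $w$-derivative $2z+O(r^{-1/2})$, and bounded second derivatives. Let dots denote derivatives in $t$ along $w=w^\pi(t)$. Implicit differentiation gives

$$\dot w=O(r^{-1/2}),\qquad \ddot w=O(1),\qquad \dot a,\ \dot b=(1+\dot w)\{1+O(r^{-3/2})\}. \tag{12}$$

Since $n\ge2$, two points with radii in $[r,2r]$ can be joined by $O(r)$ steps $\pm2zu_i$ that stay at radius of order $r$, followed by one bounded step. By (11), their values of $m$ are comparable. Hence $m(y)\asymp\bar m(r)$, and $\bar m$ varies by a bounded factor on $[r,2r]$.

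**Step 2: reduction.** Let $I(r)=\int_1^r\{s^{n-1}\bar m(s)\}^{-1}ds$, with $I=0$ on $[0,1]$. The function $h=\{1-I(r)/I(r_1)\}_+$ satisfies $\int m\|\nabla h\|^2\lesssim1/I(r_1)$. Brown's criterion gives (c) ⇒ (b). Theorem 2 gives (b) ⇒ (a), and (a) ⇒ (d) is immediate.

It remains to construct a shorter band when $I(\infty)<\infty$.

**Step 3: moving the windows.** Let $v(r)=I(\infty)-I(r)$. For constants $\varepsilon\le1$, $D>0$ and a large $r_0$, define

$$\Psi(r)=\varepsilon\min\{1,(r-r_0)_+\}\frac{e^{-D/\sqrt r}}{v(r)},\qquad \eta(r)=\frac{\varepsilon}{v(r)\,r^{n-1}\bar m(r)},\qquad f_i(y)=\frac{x_i}{r^n}.$$

The function $\Psi$ is nondecreasing, and $\sum_i\partial f_i/\partial x_i=0$. Bounding $v(r)$ below by the integral over $[r,2r]$ shows that $-(\log v)'=\eta/\varepsilon=O(1/r)$. Implied constants below do not depend on $\varepsilon$, $D$ or $r_0$.

By (4), the ratios $m(a)/\phi(a-t)$ and $m(b)/\phi(b-t)$ have a common value $k(t)$. Move rejection probability

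$$\Delta(t)=\frac{(1+\dot w)\,\Psi f_i}{\omega_i\,k(t)}$$

from the upper tail to the lower tail, where $\Psi f_i$ is evaluated at the center of the original window.

Both $\Delta$ and its local Lipschitz constant are $O(\eta)$. This uses (12), $k\asymp m$, $|\dot k|\lesssim k$ and $Dr^{-1/2}e^{-D/\sqrt r}\le1$. For large $r_0$ we obtain a window band $\tilde C$, whose endpoints satisfy

$$\tilde a-a=\frac{\Delta\,\{1+O(\eta)\}}{\phi(a-t)},\qquad \tilde b-b=\frac{\Delta\,\{1+O(\eta)\}}{\phi(b-t)}.$$

The two bands agree at data points with $r\le r_0/2$. At all other data points, the relevant window endpoints increase strictly in $t$, so both bands consist of intervals.

The upper confidence limit solves $a(t)=y_i/\sigma_i$ before the change and $\tilde a(t)=y_i/\sigma_i$ after it. It therefore falls by $\{1+O(\eta)\}(\tilde a-a)/\dot a$, evaluated at the new solution. The same holds for the lower limit, with $b$ in place of $a$.

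Index the $2n$ confidence limits by $e=(i,\pm)$. The corresponding window centers are $y_e=y\pm z_eu_i$, where $z_e=z+O(\eta+r^{-2})$. Let $r_e$ be their radii. By (12),

$$m(y)\{L(y,C)-L(y,\tilde C)\}=\sum_e\Psi(r_e)\,g_e,\qquad g_e=\pm f_i(y_e)\{1+O(\eta+r^{-3/2})\}. \tag{13}$$

**Step 4: adding the savings.** Since $f$ has zero divergence, Taylor expansion gives

$$\sum_eg_e=O\{r^{1-n}(\eta+r^{-3/2})\}.$$

Now consider $\sum_e\{\Psi(r_e)-\Psi(r)\}g_e$. The sign of $g_e$ is that of $z_e\pm x_i$, and $r_e^2-r^2=z_e(z_e\pm2x_i)$. A term can thus be negative only if $|x_i|\le z_e$. In that case $g_e=O(r^{-n})$ and $r_e-r=O(1/r)$.

Some coordinate has $|x_i|\ge r/\sqrt n$. Its two terms have $|g_e|\gtrsim r^{1-n}$. With $l=z/(2\sqrt n)$, one of them has $r_e\ge r+l$ and the other has $r_e\le r-l$. Since $\Psi$ is monotone, these two terms outweigh the negative ones for large $r$.

Hence there are constants $k_1,k_2>0$ such that (13) is at least

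$$r^{1-n}\Big[k_1\{\Psi(r+l)-\Psi(r-l)\}-k_2\Psi(r)(\eta+r^{-3/2})\Big].$$

This is nonnegative when $\Psi(r)=0$. When $\Psi(r)>0$, integrating the derivative of $\log\Psi$ gives

$$\Psi(r+l)-\Psi(r)\gtrsim\Psi(r)\,(\eta/\varepsilon+Dr^{-3/2}).$$

Take $\varepsilon$ small and $D$ large. Then $L(y,\tilde C)\le L(y,C^\pi)$ for all $y$, with strict inequality when $r>r_0$. Thus (d) fails. ∎

### B.7 Proof of Theorem 5

**Part (a).** Fix a line and a data point $s$. By Lemma 2(c), $w^\pi$ is continuous and $|w^\pi|\le\kappa$. At the largest accepted $t$, the window therefore has $a=s$. Put $A=t-s=c-w$ and $B=b-t=c+w$. Then

$$\Phi(-A)+\Phi(-B)=\alpha,\qquad A+B\ge2z,$$

and (4) gives $\ell(b)-\ell(s)=(A^2-B^2)/2$. Since $|\ell'|\le\kappa$,

$$\frac{m(s+2z)}{m(s)}\ge G(A):=\exp\Big\{\frac{A^2-B^2}2-\kappa(A+B-2z)\Big\}.$$

Here $B$ is a function of $A$, with derivative $-q$, where $q=\phi(A)/\phi(B)$. Differentiation gives $G(z)=1$, $G'(z)=2z$ and

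$$G''/G=(A-\kappa)^2+1+(B+\kappa)(A-2\kappa)\,q+\{\kappa(B+\kappa)-1\}\,q^2. \tag{14}$$

I claim that $G(A)\ge1+2z(A-z)$. At $\kappa=0$ and $A=z$, expression (14) equals $2z^2$. For small $\kappa$ it is thus positive throughout $|w|\le\kappa$, and the claim follows by convexity.

Now let $\alpha\le0.1$ and $\kappa=z/2$, so that $z^2>7/3$. There are three cases.

* If $A\ge z$, then $q\le1$ and (14) is positive.
* If $z-1/(2z)\le A<z$, then $B>z$, $q>1$ and $\kappa(B+\kappa)>1$. The last two terms of (14) sum to at least $q\{(B+\kappa)(A-\kappa)-1\}\ge q(3z^2-7)/4>0$.
* If $A<z-1/(2z)$, the claim is trivial because its right side is negative.

Convexity covers the first two cases, so the claim holds.

It follows that $A\le z+\{m(s+2z)/m(s)-1\}/(2z)$. Add the symmetric bound for the smallest accepted $t$, and average over $i$ with weights $\omega_i$.

**Part (b).** In the basis $2zu_1,\dots,2zu_n$, the walk is an irreducible symmetric nearest-neighbor walk on $\mathbb Z^n$. For $n\ge3$, its Green function is $O\{(1+\|x\|)^{2-n}\}$ (Lawler & Limic, 2010, Ch. 4). The expected number of visits to any ball of radius $r\ge1$ is therefore $O(r^2)$, uniformly in the starting point.

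Thus $\pi$ is a prior, with marginal density $m=\sum_{k\ge0}Q^km_0$, and $\int_{\|y\|\le r}m\lesssim r^2$. As a positive combination of translates of $m_0$, the density $m$ satisfies $m(y+su_i)\le e^{\kappa|s|}m(y)$. So part (a) applies, and $m-Qm=m_0$ gives the length bound. Coverage is exact because $C^\pi$ is a window band.

Finally, take $h(y)=\min\{1,(1-\log\|y\|/\log r)_+\}$. Summing over dyadic shells gives $\int m\|\nabla h\|^2\lesssim1/\log r\to0$. By Brown's criterion $\delta^\pi$ is admissible, and by Theorem 2 so is $C^\pi$. ∎
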